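# On Tracking Portfolios for All Certainty Equivalents at Once: the Price of Pleasing Every Investor in a Drifting Exponential Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees on certainty equivalents in on-line learning are usually stated for one utility function. We show that a single portfolio can serve all of them in a drifting market. Portfolios are long-only. Returns are independent across $T$ rounds, log-returns are bounded, and their law moves arbitrarily within radius $R$ in a known exponential family. The learner receives one-step forecasts of the natural parameter, with total error $D$. For fixed $R$, our algorithm needs $O(T^2\ln^2T\,e^{4D})$ times the initial capital to dominate stochastically *every* strategy, including adaptive strategies that know all future laws. The factor does not depend on the number of assets. The exponent 2 is optimal even with exact forecasts, whereas it is 1 when the whole path is known in advance. The logarithm of the minimax factor has order $\min\{T,\ \ln T+D+\ln\ln R\}$. When only returns are observed, its order is $\sqrt{TD_{\rm path}}$ up to logarithmic factors, for a fixed number of assets and a path length $1\le D_{\rm path}\le T$.

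## 1. Introduction

Aesop's miller takes the advice of everyone he meets on the way to market, satisfies nobody, and loses his donkey. Portfolio theory has a similar moral. Samuelson (1971) showed that the growth-optimal portfolio does not become right for other investors, however long the horizon. It seems that a utility has to be chosen before a portfolio can be.

Nock et al. (2011) make such a choice. They replace Markowitz' Gaussian returns by an exponential family whose natural parameter drifts, and show that under exponential utility the certainty equivalent is a mean minus a divergence. They then track this quantity on-line, following the risk-sensitive algorithms of Even-Dar et al. (2006) and Warmuth & Kuzmin (2006). Their bound concerns one risk aversion, and its penalty contains a term proportional to $T$.

Other approaches also restrict the investor or the opponent. Universal portfolios compete on every return sequence with constant, switching or slowly moving references (Cover, 1991; Singer, 1997; Zhang et al., 2026), at a cost that grows with the number of assets. An investor's optimal strategy may be none of these, since it reacts to the wealth obtained so far. Turnpike theorems cover utilities that are asymptotically a power (Guasoni et al., 2014; 2017). Large deviations match a given wealth target with a power utility, at the level of exponential rates (Pham, 2003; Stutzer, 2003; Hata et al., 2010), and related tilted bets appear in sequential testing (Clerico et al., 2026; Forré, 2026). The closest result in spirit comes from compression: Kosut & Sankar (2017) find the logarithmic cost of optimizing every fixed quantile of the code length, for an unknown i.i.d. source.

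This paper asks how much extra capital an on-line learner needs, in a drifting market, so that *every* investor prefers it to *every* strategy. We call the logarithm of this factor the regret. For long-only portfolios and independent, bounded log-returns from an exponential family, we obtain the following worst-case rates.

| The learner knows | Minimax regret |
|---|---|
| the family and the whole path | $\ln T+O(1)$ |
| the family and the next parameter (fixed radius $R$) | $2\ln T+O(\ln\ln T)$ |
| the family and forecasts with total error $D$ | $\Theta(\min\{T,\ \ln T+D+\ln\ln R\})$ |
| past returns only (fixed number of assets, $1\le D_{\rm path}\le T$) | $\sqrt{TD_{\rm path}}$, up to logarithmic factors |

The first line is an elementary benchmark. To our knowledge the others are new. The first three hold uniformly in the number of assets. The algorithm behind the second and third lines only maximizes one-period certainty equivalents, so these suffice even for investors whose risk aversion is far from constant.

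Section 2 presents the model and compares certainty equivalent maximizers with arbitrary strategies. Section 3 gives the algorithm and its guarantees. Section 4 proves the lower bounds, and Section 5 concludes.

**Notations.** Bold letters are vectors, $\mathbb P$ is the probability simplex over $d$ assets, and $u_+=\max\{u,0\}$. We assume $T,R\ge3$. Constants in $O(\cdot)$ depend only on the return range $b$ defined below.

## 2. The mean-divergence model for all investors

The returns $\boldsymbol w_1,\dots,\boldsymbol w_T$ are independent, and $\boldsymbol w_t$ has law $P_{\boldsymbol\theta_t}$, where
$$dP_{\boldsymbol\theta}=\exp(\boldsymbol w^\top\boldsymbol\theta-\psi(\boldsymbol\theta))\,dP_{\mathbf 0}.$$
The price relatives $\boldsymbol x=\mathbf 1+\boldsymbol w$ lie in $[x_-,e^bx_-]^d$ for some $x_->0$ and $b\ge1$. The path $(\boldsymbol\theta_t)$ is arbitrary, but fixed before play. Distances are measured by
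$$\rho(\boldsymbol\theta,\boldsymbol\theta')\doteq\operatorname{ess\,sup}\left|\ln(dP_{\boldsymbol\theta}/dP_{\boldsymbol\theta'})\right|\le x_-(e^b-1)\|\boldsymbol\theta-\boldsymbol\theta'\|_1 ,$$
and the path length is $D_{\rm path}\doteq\sum_{t\ge2}\rho(\boldsymbol\theta_{t-1},\boldsymbol\theta_t)$.

A *strategy* picks $\boldsymbol\alpha_t\in\mathbb P$ using past returns and private randomness. Its wealth is $S=\prod_t\boldsymbol\alpha_t^\top\boldsymbol x_t$ and its log-wealth is $Y=\ln S$. A *rival* is a strategy that also knows the family and the whole path. A *plan* is a deterministic sequence of portfolios.

The *regret* of a learner on a path is the least $k\ge0$ such that
$$\Pr(Y+k\ge z)\ \ge\ \Pr(Y'\ge z)\quad\text{for all } z\in\mathbb R\text{ and all rivals' log-wealths } Y'. \tag{1}$$
Equivalently, $\mathrm E\,U(e^kS)\ge\mathrm E\,U(S')$ for every rival and every nondecreasing utility $U$. So with initial capital $e^k$, the learner matches the best certainty equivalent that any investor can obtain from capital 1. The same holds for any criterion that respects stochastic dominance, such as a quantile or an expected shortfall.

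We use the one-period certainty equivalents
$$C_\gamma(\boldsymbol\alpha;\boldsymbol\theta)\doteq\frac1\gamma\ln\mathrm E_{\boldsymbol\theta}(\boldsymbol\alpha^\top\boldsymbol x)^\gamma,\qquad V_\gamma(\boldsymbol\theta)\doteq\max_{\boldsymbol\alpha\in\mathbb P}C_\gamma(\boldsymbol\alpha;\boldsymbol\theta).$$
For $\gamma=-\infty,0,+\infty$, $C_\gamma$ is the essential infimum, the mean and the essential supremum of $\ell\doteq\ln\boldsymbol\alpha^\top\boldsymbol x$. For finite $\gamma$, the *tilt* is the law $Q\propto e^{\gamma\ell}P_{\boldsymbol\theta}$. With $a=-\gamma\neq0$, we have
$$C_\gamma=\mathrm E\,\ell-\tfrac1aD_{\rm KL}(P_{\boldsymbol\theta}\|Q).$$
This is the mean-divergence formula of Nock et al. (2011), applied to log-returns.

For finite $\gamma$, say that $\boldsymbol\alpha$ is *$\varepsilon$-optimal at $\gamma$* under $\boldsymbol\theta$ if, for all $\boldsymbol\beta\in\mathbb P$,
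$$\mathrm E_Q\frac{\boldsymbol\beta^\top\boldsymbol x}{\boldsymbol\alpha^\top\boldsymbol x}\le e^\varepsilon\ \ (\text{when }\gamma\le1),\qquad C_\gamma(\boldsymbol\beta;\boldsymbol\theta)\le C_\gamma(\boldsymbol\alpha;\boldsymbol\theta)+\varepsilon\ \ (\text{when }\gamma\ge1).$$
The two conditions coincide at $\gamma=1$.

**Lemma 1.** *Let $\rho=\rho(\boldsymbol\theta,\boldsymbol\theta')$.*

*(i) $C_\gamma$ and $V_\gamma$ are continuous and nondecreasing in $\gamma\in[-\infty,\infty]$, with total increase at most $b$. For finite $\gamma\ne0$, $\ 0\le\partial_\gamma C_\gamma=(\mathrm E_Q\ell-C_\gamma)/\gamma\le b/|\gamma|$.*

*(ii) For $\gamma\neq0$, $\ |C_\gamma(\boldsymbol\alpha;\boldsymbol\theta)-C_\gamma(\boldsymbol\alpha;\boldsymbol\theta')|\le\rho/|\gamma|$.*

*(iii) Let $\boldsymbol\alpha$ maximize $C_{\gamma'}(\cdot;\boldsymbol\theta')$. If $\gamma,\gamma'$ are finite and $\gamma\le1$, then $\boldsymbol\alpha$ is $(2\rho+b|\gamma-\gamma'|)$-optimal at $\gamma$ under $\boldsymbol\theta$. If $|\gamma|\ge1$ and $\gamma'\le\gamma$, then*
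$$C_\gamma(\boldsymbol\alpha;\boldsymbol\theta)\ge V_\gamma(\boldsymbol\theta)-2\rho-\big(V_\gamma(\boldsymbol\theta')-V_{\gamma'}(\boldsymbol\theta')\big).$$

**Proof:** Power means are continuous and nondecreasing in their exponent. Moreover $C_\gamma$ is Lipschitz in $\boldsymbol\alpha$ uniformly in $\gamma$, so $V_\gamma$ is continuous. The rest of (i) follows by differentiation, as $\ell$ ranges in an interval of length $b$. Part (ii) follows from the definition of $\rho$.

For (iii), let $Q'$ be the tilt at $(\gamma',\boldsymbol\theta')$. The first-order condition at $\boldsymbol\alpha$ reads $\mathrm E_{Q'}[\boldsymbol\beta^\top\boldsymbol x/\boldsymbol\alpha^\top\boldsymbol x]\le1$. The function $\ln(dQ/dQ')$ has oscillation at most $2\rho+b|\gamma-\gamma'|$, hence is bounded by that number. This proves the first claim. For the second, use $C_\gamma(\boldsymbol\alpha;\boldsymbol\theta')\ge V_{\gamma'}(\boldsymbol\theta')$ and apply (ii) twice. □

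A plan is $\varepsilon$-optimal at $\gamma$ if each $\boldsymbol\alpha_t$ is $\varepsilon_t$-optimal under $\boldsymbol\theta_t$, with $\sum_t\varepsilon_t\le\varepsilon$. Given a plan and $\gamma$, let $P$ be the law of the market and $Q$ the product of the tilts. Then
$$dP/dQ=e^{\Lambda-\gamma Y},\qquad\Lambda\doteq\gamma\sum_tC_\gamma(\boldsymbol\alpha_t;\boldsymbol\theta_t).$$
Let $m$ and $\sigma^2\le b^2T/4$ be the mean and variance of $Y$ under $Q$, and put
$$q\doteq b/(\sigma+2b),\qquad h\doteq62b .$$

**Lemma 2.** *If $|y-m|\le\sigma+2b$, then $Q(|Y-y|\le h)\ge q$.*

**Proof:** If $\sigma<20b$, the window contains $[m-2\sigma,m+2\sigma]$, which has mass at least $3/4$.

Otherwise it contains an interval of length $20b$ inside $[m-1.1\sigma,m+1.1\sigma]$. There the density of $\mathcal N(m,\sigma^2)$ exceeds $0.2/\sigma$. By the Berry–Esseen inequality for independent summands, whose constant is below 1 (Shevtsova, 2010), the distribution functions of $Y$ and of this Gaussian differ by at most $\sum_t\mathrm E_Q|\ell_t-\mathrm E_Q\ell_t|^3/\sigma^3\le b/\sigma$. The interval therefore has mass at least $4b/\sigma-2b/\sigma\ge q$. □

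The next theorem says that, for a target near its tilted mean, a plan cannot be beaten by much.

**Theorem 1.** *Let a plan with log-wealth $Y$ be $\varepsilon$-optimal at $\gamma$, let $|y-m|\le\sigma+2b$, and let $Y'$ be the log-wealth of any rival.*

*(a) If $\gamma\ge-1$, then $\Pr\big(Y'\ge y+\varepsilon+3h+\ln(1/q)\big)\le\Pr(Y\ge y-h)$.*

*(b) If $\gamma\le-1$, put $k=\varepsilon+h+\ln(2/q)$. Then $\Pr(Y'\ge y+k)\le\Pr(\tilde Y\ge y-k)$ for the log-wealth $\tilde Y$ of any plan satisfying*
$$\sum_tC_\gamma(\tilde{\boldsymbol\alpha}_t;\boldsymbol\theta_t)\ge\sum_tV_\gamma(\boldsymbol\theta_t)-\varepsilon. \tag{2}$$

**Proof:** Returns are independent under both $P$ and $Q$. Conditioning round by round gives
$$\mathrm E_Qe^{Y'-Y}\le e^\varepsilon\ \ (\gamma\le1),\qquad \mathrm E_Pe^{\gamma Y'}\le e^{\Lambda+\gamma\varepsilon}\ \ (\gamma\ge1). \tag{3}$$

(a) Put $z=y+h$ and $\kappa=\varepsilon+2h+\ln(1/q)$. We claim that
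$$\Pr(Y'\ge z+\kappa,\ Y\le z)\le e^{\Lambda-\gamma z}e^{\varepsilon-\kappa}. \tag{4}$$
For $\gamma\ge1$, this follows from (3), Markov's inequality and $\kappa\ge\varepsilon$. For $\gamma\le1$, the left side is at most
$$\mathrm E_Q\big[e^{\Lambda-\gamma Y}e^{Y'-z-\kappa};\,Y\le z\big]=e^{\Lambda-z-\kappa}\,\mathrm E_Q\big[e^{(1-\gamma)Y}e^{Y'-Y};\,Y\le z\big].$$
Bounding $e^{(1-\gamma)Y}$ by $e^{(1-\gamma)z}$ and using (3) gives (4).

On the window $|Y-y|\le h$ we have $0\le z-Y\le2h$, so $\gamma(z-Y)\ge-2h$. By Lemma 2,
$$\Pr(|Y-y|\le h)\ge qe^{-2h}e^{\Lambda-\gamma z},$$
which is the right side of (4). Hence $\Pr(Y'\ge z+\kappa)\le\Pr(Y>z)+\Pr(|Y-y|\le h)=\Pr(Y\ge y-h)$.

(b) By (3) and Lemma 2, the event $\{|Y-y|\le h,\ Y'-Y<\varepsilon+\ln(2/q)\}$ has $Q$-probability at least $q/2$. Changing measure,
$$\Pr(Y'<y+k)\ge(q/2)\,e^{\Lambda+|\gamma|(y-h)}.$$
By (2), $\mathrm E e^{\gamma\tilde Y}\le e^{\Lambda+|\gamma|\varepsilon}$. Markov's inequality then yields
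$$\Pr(\tilde Y<y-k)\le(q/2)^{|\gamma|}e^{\Lambda+|\gamma|(y-h)}\le\Pr(Y'<y+k).\qquad\square$$

**General comments.** The first inequality in (3) is the competitive optimality of log-optimal portfolios (Bell & Cover, 1988), used in the tilted market. Combining a tilt with a normal approximation goes back to Bahadur & Ranga Rao (1960) and to Cramér before them. Theorem 1 needs no stationarity, no lower bound on variances and no non-lattice condition. It is also uniform in $\gamma$, which lets us treat both tails in full.

## 3. Tracking portfolios

In the *forecast protocol*, the learner knows $P_{\mathbf 0}$, $R$ and $T$. It receives a forecast $\hat{\boldsymbol\theta}_t$ before round $t$, and sees $\boldsymbol x_t$ and $\boldsymbol\theta_t$ afterwards. Both parameter sequences are fixed before play and lie within $\rho$-distance $R$ of $\mathbf 0$. The total error is
$$D\doteq\sum_t\rho(\hat{\boldsymbol\theta}_t,\boldsymbol\theta_t).$$
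Exact forecasts give $D=0$, however fast the market moves. The information used by Nock et al. (2011) corresponds to $\hat{\boldsymbol\theta}_t=\boldsymbol\theta_{t-1}$, and $D$ is then the path length counted from an initial guess $\boldsymbol\theta_0$.

Our algorithm is called $\mathcal{ACE}$, for "all certainty equivalents". It is built in three steps.

**Grid.** Put $\Gamma=RT$. Let $\varphi(\gamma)=\gamma$ on $[-1,1]$, and $\varphi(\gamma)=\operatorname{sign}(\gamma)(1+\ln\min\{|\gamma|,\Gamma\})$ elsewhere. Choose $-\infty=\gamma_0<\dots<\gamma_N=+\infty$, including $\pm1$ and $\pm\Gamma$, so that $b\varphi(\gamma)+V_\gamma(\mathbf 0)$ increases by at most $1/T$ on each cell $[\gamma_j,\gamma_{j+1}]$. By Lemma 1(i), we can take $N\le bT(3+2\ln\Gamma)+5$.

**Funds.** In round $t$, *fund $j$* plays a maximizer of $C_{\gamma_j}(\cdot;\hat{\boldsymbol\theta}_t)$, with a fixed rule for ties. For $0\le j<N$ and $0\le s\le T$, *hybrid $(j,s)$* follows fund $j+1$ in the first $s$ rounds and fund $j$ afterwards. Thus hybrid $(j,0)$ is fund $j$.

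**Weights.** Let $\nu(0)=T$, and for $s\ge1$ let $\nu(s)$ be the largest power of two dividing $s$. $\mathcal{ACE}$ splits its capital among the hybrids in proportion to $\nu(s)$, and never moves money between them.

In each round $\mathcal{ACE}$ therefore holds the wealth-weighted average of the hybrids' portfolios, which is available on-line. Since $\sum_s\nu(s)\le T(2+\log_2T)$, its log-wealth satisfies
$$Y_{\mathcal{ACE}}\ge Y_{j,s}+\ln\frac{\nu(s)}H\quad\text{for all }j,s,\qquad H\doteq NT(2+\log_2T). \tag{5}$$

**Theorem 2.** *In the forecast protocol, for every number of assets and every path, the regret of $\mathcal{ACE}$ is at most*
$$2\ln T+\ln\ln T+\ln\ln(RT)+4D+O(1). \tag{6}$$

**Proof:** For each target $z$ we find a hybrid to which Theorem 1 applies. Put $\varepsilon=2D+3$.

*Step 1: each fund is nearly optimal on its cell.* On a cell inside $[-1,1]$, $b(\gamma_{j+1}-\gamma_j)\le1/T$. On every other cell,
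$$V_{\gamma_{j+1}}(\hat{\boldsymbol\theta}_t)-V_{\gamma_j}(\hat{\boldsymbol\theta}_t)\le3/T.$$
Where $1\le|\gamma|\le\Gamma$, this follows from Lemma 1(i). Where $|\gamma|\ge\Gamma$, it follows from Lemma 1(ii), which gives $|V_\gamma(\hat{\boldsymbol\theta}_t)-V_\gamma(\mathbf 0)|\le1/T$.

Lemma 1(iii) now applies with error at most $2\rho(\hat{\boldsymbol\theta}_t,\boldsymbol\theta_t)+3/T$ in round $t$. We obtain two facts.

- If $\gamma_j\ge-1$, fund $j$ is $\varepsilon$-optimal at each finite $\gamma$ in its cell. Every hybrid $(j,s)$ is then $\varepsilon$-optimal at $\gamma_{j+1}$, when this is finite.
- If $\gamma_{j+1}\le-1$, fund $j$ satisfies (2) at each finite $\gamma$ in its cell.

*Step 2: a sweep through all targets.* For the analysis only, replace the grid below $-1$ by the points $-1-i/(bT)$, $i\ge1$. Define *auxiliary* funds and hybrids on the new cells in the same way as before. By Lemma 1(iii), they have the $\varepsilon$-optimality properties of the first fact above.

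Let $\gamma$ increase through $\mathbb R$, paired with the fund of its current cell. At each grid point, pause and let $s$ run from $0$ to $T$, which turns one fund into the next. In every pair $(\gamma,\text{plan})$ so visited, the plan is $\varepsilon$-optimal at $\gamma$. Follow the quantity
$$\xi\doteq m+\ln(1/q)=m+\ln(2+\sigma/b).$$
It is continuous within cells. A unit step of $s$ changes $m$ by at most $b$ and $\sigma^2$ by at most $b^2/4$. So it changes $\sigma$ by at most $b/2$ and $\xi$ by at most $2b$.

Let $y_\pm=TV_{\pm\infty}(\mathbf 0)$. All laws of the family have the same null sets. Hence no rival exceeds $y_+$, and fund 0 reaches $y_-$ almost surely. By Lemma 1(i), $m\le\sum_tV_\gamma(\boldsymbol\theta_t)$ for $\gamma<0$, and $m\ge\sum_tV_\gamma(\boldsymbol\theta_t)-\varepsilon$ for $\gamma\ge1$. Therefore
$$\limsup_{\gamma\to-\infty}\xi\le y_-+\ln(2+\sqrt T),\qquad\liminf_{\gamma\to+\infty}\xi\ge y_+-\varepsilon. \tag{7}$$

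*Step 3: serving a target.* Fix $z$ and a rival, and put $y_0=z-\varepsilon-3h-3b$. We show that
$$\Pr\big(Y_{\mathcal{ACE}}\ge y_0-\varepsilon-\ln H-O(1)\big)\ge\Pr(Y'\ge z). \tag{8}$$
If $y_0\ge y_+-\varepsilon$, the right side is zero. If $y_0\le y_-+\ln(2+\sqrt T)$, the left side is one, by (5) for fund 0. Otherwise (7) provides a pair of the sweep with $|\xi-y_0|\le2b$. There are two cases.

Suppose the pair is auxiliary, so that $\gamma\le-1$. Apply Theorem 1(b) with $y=m$. Take for $\tilde Y$ a fund of $\mathcal{ACE}$ whose cell contains $\gamma$ and lies in $[-\infty,-1]$. We have $m+k=\xi+\varepsilon+h+\ln2\le z$, and
$$m-k=\xi-2\ln(1/q)-\varepsilon-O(1)\ge y_0-\ln T-\varepsilon-O(1).$$
Since $\nu(0)=T$, (5) gives (8).

Suppose instead that the pair consists of $\gamma\ge-1$ and a hybrid $(j,s)$ of $\mathcal{ACE}$. Its weight may be too small, so we round $s$. Let $r$ be the power of two with $r\le1+\sigma/(2b)<2r$, and let $s'$ be the largest multiple of $r$ not exceeding $s$. Then
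$$\nu(s')\ge r>1/(4q).$$
Hybrid $(j,s')$ is $\varepsilon$-optimal at the same $\gamma$, and differs from $(j,s)$ in at most $\sigma/(2b)$ rounds. Its tilted moments thus satisfy $|m'-m|\le\sigma/2$ and $|\sigma'^2-\sigma^2|\le b\sigma/8$, whence $|\sigma'-\sigma|\le b/8$. In particular, $|m-m'|\le\sigma'+2b$ and $1/q'\le2/q$.

Apply Theorem 1(a) to $(j,s')$ with $y=m$. As $m+\varepsilon+3h+\ln(1/q')\le z$, we get
$$\Pr(Y'\ge z)\le\Pr(Y_{j,s'}\ge m-h).$$
On the last event, (5) gives $Y_{\mathcal{ACE}}\ge\xi-h-\ln(4H)$. This proves (8).

The regret is therefore at most $\ln H+2\varepsilon+O(1)$, which is (6). □

**Comments on $\mathcal{ACE}$ and Theorem 2.** The algorithm does not need $D$. Each round requires $O(T\ln(RT))$ one-period maximizations. These are concave for $\gamma\le1$, and are solved by a single stock for $\gamma\ge1$.

The weights $\nu$ are what make the coefficient of $\ln T$ sharp. Theorem 1(a) loses a factor of order $\sigma$, but the switching time then only has to be right to within order $\sigma$ rounds, and the two effects cancel.

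The proof applies at every horizon up to $T$. Splitting capital among the values $T=2^i$, $i\ge2$, in proportion to $i^{-2}$ serves all horizons at once, for an additional $2\ln\ln T+O(1)$.

Nock et al. (2011) add returns instead of compounding them. Theorem 2 covers this model too.

**Corollary 1.** *In the forecast protocol, let $\boldsymbol w_t\in[-1,1]^d$ and $W=\sum_t\boldsymbol\alpha_t^\top\boldsymbol w_t$. Let $k\le T/4$ be a known upper bound on (6) for $b=\ln3$. For some learner, $W+2\sqrt{kT}$ stochastically dominates the cumulated return of every rival. In particular, for all $a>0$ and all deterministic references $\boldsymbol r_t\in\mathbb P$ simultaneously,*
$$-\frac1a\ln\mathrm Ee^{-aW}\ \ge\ \sum_t\frac{\psi(\boldsymbol\theta_t)-\psi(\boldsymbol\theta_t-a\boldsymbol r_t)}a-2\sqrt{kT}.$$

**Proof:** Run $\mathcal{ACE}$ on $\mathbf 1+\eta\boldsymbol w_t$, with $\eta=\sqrt{k/T}\le1/2$. Every strategy has $\eta W-\eta^2T\le Y\le\eta W$. So (1) gives dominance with shift $k/\eta+\eta T$. The sum on the right is the certainty equivalent of the plan $(\boldsymbol r_t)$. □

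The movement of the references does not appear in this bound. We can also dispense with all knowledge of the market.

**Theorem 3.** *In the model of Section 2, there is a learner that sees only past returns, knows neither the family nor $D_{\rm path}$, and has regret*
$$O\Big(d\ln(dT)+\sqrt{dTD_{\rm path}\ln(dT)}\Big).$$

**Proof:** Use the Universal Dynamic Portfolio of Zhang et al. (2026). On every return sequence, its log-wealth is at least that of any portfolio sequence with at most $J$ switches, minus $O(d(J+1)\ln(dT))$. This holds for all $J$ at once.

Regret never exceeds $bT$, so assume $D_{\rm path}\le T$. For the analysis, center the family at $\boldsymbol\theta_1$ and take $R=T$. Cut time into $J$ blocks of at most $\lceil T/J\rceil$ rounds, and let $\hat{\boldsymbol\theta}_t$ be the parameter at the start of the block of $t$. Then $D\le TD_{\rm path}/J$, and each hybrid of $\mathcal{ACE}$ switches at most $J$ times.

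The wealth of $\mathcal{ACE}$ never exceeds that of its best hybrid. By Theorem 2, the learner's regret is thus $O(dJ\ln(dT)+TD_{\rm path}/J)$. Optimize over $1\le J\le T$. □

## 4. Lower bounds

One family suffices for all our lower bounds. It has two assets: cash, and a stock with log-return $\zeta\in\{-1,+1\}$, so that $b=2$. We index it by
$$P_\tau(\zeta)=\frac{e^{-\tau\zeta/2}}{2\cosh(\tau/2)},\qquad\lambda(\gamma,\tau)\doteq\ln\mathrm E_\tau e^{\gamma\zeta}=\ln\frac{\cosh(\gamma-\tau/2)}{\cosh(\tau/2)}.$$
Here $\tau$ is proportional to the natural parameter, $\rho(\tau,\tau')\le|\tau-\tau'|$, and $\lambda(\tau,\tau)=0$. For a path $(\tau_t)$ and $\gamma\ge1$, put $\Lambda^\star\doteq\sum_t\lambda(\gamma,\tau_t)_+$.

**Theorem 4.** *In this family, for all sufficiently large $T$, every learner, possibly randomized, has on some admissible path a regret of at least:*

*(i) $\ln T-O(1)$, if it knows the whole path;*

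*(ii) $2\ln T-5\ln\ln T-O(1)$ in the forecast protocol, with $R=3$, exact forecasts and $D_{\rm path}\le1$;*

*(iii) $\min\{T,\lfloor D/2\rfloor\}/10$, with $R=3$ and forecasts $\hat\tau_t=\tau_{t-1}$ of total error at most $D$;*

*(iv) $\sqrt{TB}/60$, if it sees only returns and $D_{\rm path}\le B$, where $1\le B\le T$;*

*(v) $\frac13\min\{T,\lfloor\log_2(\ln R/\ln3T)\rfloor\}-1$, with radius $R$ and exact forecasts.*

We first show that serving many targets forces a large moment.

**Lemma 3.** *Let $\gamma\in[1,2]$, and suppose $\tau_t=\gamma$ in the last $n\ge T/2$ rounds. For large $T$, a learner with regret $k$ satisfies $e^{\gamma k}\,\mathrm ES^\gamma\ge cTe^{\Lambda^\star}$, where $c>0$ is absolute.*

**Proof:** For an integer $z$, consider the following rival. In the first $T-n$ rounds it holds the stock when $\lambda(\gamma,\tau_t)>0$, and cash otherwise. It then holds the stock until its log-wealth is at least $z$, and cash from then on.

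The variable $e^{\gamma Y'-\Lambda^\star}$ is the density of a probability $Q$. Under $Q$, the log-wealth after the first phase is an integer with variance at most $T$, and its mean $m$ does not depend on $z$. In the second phase, until it stops, the log-wealth is a $\pm1$ walk with drift $\tanh(\gamma/2)>0.46$. By Chebyshev's inequality, $Q(Y'=z)\ge1/2$ for every integer $z\in[m+n/8,m+n/4]$, once $T$ is large.

For these $z$, (1) gives $\Pr(Y+k\ge z)\ge e^{\Lambda^\star-\gamma z}/2$. Hence
$$\mathrm Ee^{\gamma(Y+k)}\ge\sum_z\big(e^{\gamma z}-e^{\gamma(z-1)}\big)\Pr(Y+k\ge z)\ge\frac{1-e^{-1}}2\Big(\frac n8-1\Big)e^{\Lambda^\star}.\qquad\square$$

**Proof of Theorem 4.**

**Known path (i).** Take $\tau_t=\gamma=1$ for all $t$. Then $\Lambda^\star=0$ and $\mathrm ES=1$ for every strategy. Apply Lemma 3.

**The second logarithm (ii).** We hide the value of $\gamma$ in Lemma 3 behind a binary search, as in on-line learning of thresholds (Littlestone, 1988).

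Let $L=\lceil\ln T\rceil$ and $I_1=[1,1+L^{-3}]$. Given $I_i$, of length $\Delta_i$, remove its central part of length $\Delta_i/L$, and choose $I_{i+1}$ among the two remaining pieces by a fair coin. Block $i$ lasts $n_i=\lceil10L^2/\Delta_i\rceil$ rounds, during which $\tau_t$ is the midpoint of $I_i$.

Let $K$ be the largest number of blocks that fit in $T/2$ rounds. Then $2^K\le T$, so $K\le2L$ and $\Delta_{K+1}\ge L^{-3}2^{-K}/16$. By maximality, $T/2\le\sum_{i\le K+1}n_i\le40L^2/\Delta_{K+1}$. Therefore
$$2^{-K}=O(L^5/T). \tag{9}$$
Let $\gamma$ be the midpoint of $I_{K+1}$, and set $\tau_t=\gamma$ in all later rounds. The path length is at most $2L^{-3}$.

Write $\delta_t=\gamma-\tau_t$ and $\lambda_t=\lambda(\gamma,\tau_t)$. In block $i$, we have $\Delta_i/(2L)\le|\delta_t|\le\Delta_i/2$, and the sign of $\delta_t$ is the $i$-th coin. On $[1,3/2]^2$, $\partial_\gamma\lambda\ge\tanh(1/4)>1/5$. So $\lambda_t$ has the sign of $\delta_t$, and
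$$n_i|\lambda_t|\ge L\ \text{ in block } i,\qquad\sum_t\delta_t^2\le10/L. \tag{10}$$

Using independent randomness, let $J_t\in\{0,1\}$ equal 1 with probability the learner's share in the stock at round $t$. As $\gamma\ge1$, convexity gives $\mathrm ES^\gamma\le\mathrm E\exp(\gamma\sum_tJ_t\zeta_t)$ on each path.

On each path, change measure by the martingale density $\exp(\sum_t\tau_tJ_t\zeta_t)$. Let $\tilde{\mathrm E}$ denote the resulting expectation, averaged over the coins. Under the new law, $\zeta_t$ has conditional mean $\mu_t=\tanh(\tau_t/2)$ when $J_t=1$, and $\delta_t\mu_t\le\lambda_t$ by convexity of $\lambda(\cdot,\tau_t)$. Hence
$$\mathrm E_{\rm coins}\big[e^{-\Lambda^\star}\mathrm ES^\gamma\big]\le\tilde{\mathrm E}\,e^{A-G},$$
where
$$A=\sum_t\delta_tJ_t(\zeta_t-\mu_t),\qquad G=\sum_t\big((\lambda_t)_+-J_t\lambda_t\big)\ge0.$$

Given the coins, Hoeffding's lemma and (10) yield $\tilde{\mathrm E}e^{LA}\le e^{5L}$.

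Let $f_i$ be the fraction of rounds of block $i$ in which $J_t\ne\mathbb 1\{\delta_t>0\}$. By (10), $G\ge L\sum_if_i$. Under the new law, the history up to the end of block $i$ depends only on the first $i-1$ coins. Given this history, $f_i$ is therefore equally likely to be $f$ or $1-f$, for some $f\in[0,1]$. Since $e^{-Lf}+e^{-L(1-f)}\le1+e^{-L}$, successive conditioning gives
$$\tilde{\mathrm E}e^{-G}\le2^{-K}(1+e^{-L})^K\le e\,2^{-K}.$$

By Hölder's inequality, $G\ge0$, $2^{K/L}\le e$ and (9),
$$\tilde{\mathrm E}e^{A-G}\le(\tilde{\mathrm E}e^{LA})^{1/L}(\tilde{\mathrm E}e^{-G})^{1-1/L}=O(L^5/T).$$
So on some path $e^{-\Lambda^\star}\mathrm ES^\gamma=O(L^5/T)$. On that path, Lemma 3 gives $\gamma k\ge2\ln T-5\ln L-O(1)$. As $\gamma\le1+L^{-3}$, (ii) follows.

**Drift (iii, iv).** Take $\gamma=1$, and $K$ blocks of $n$ rounds. In each block let $\tau=1\pm1/n$, with a fresh fair sign that is not disclosed before the block ends. Afterwards, keep $\tau$ constant. Some rival has expected wealth $e^{\Lambda^\star}$, so regret $k$ implies $e^k\,\mathrm ES\ge e^{\Lambda^\star}$.

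Condition on everything before a block. Under $P_1$, the learner's growth factor over the block has mean 1. Let $X$ be the sum of the $\zeta_t$ in the block. For laws on the block, direct computation gives
$$\frac12\sum_{\tau=1\pm1/n}e^{-n\lambda(1,\tau)_+}\frac{dP_\tau}{dP_1}=\cosh\Big(\frac X{2n}\Big)\left(\frac{\cosh\frac12}{\cosh(\frac12+\frac1{2n})}\right)^n.$$
Since $|X|\le n$ and $\ln\cosh$ is convex, this is at most $\cosh(\frac12)\,e^{-\frac12\tanh\frac12}<e^{-1/10}$.

Each block thus multiplies the average of $e^{-\Lambda^\star}S$ by at most $e^{-1/10}$, and each later round by at most 1. Some path has $k\ge K/10$.

For (iii), take $\tau_0=1$, $n=1$ and $K=\min\{T,\lfloor D/2\rfloor\}$. For (iv), take $n=\lceil\sqrt{2T/B}\rceil$ and $K=\lfloor T/n\rfloor\ge\sqrt{TB}/6$. The path length is then at most $2K/n\le B$.

**Radius (v).** Let $K=\min\{T,\lfloor\log_2(\ln R/\ln3T)\rfloor\}$, which we may assume positive. Put $M(u)=(3T)^u$, so that $M(2^K)\le R$.

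Draw $u^\star$ uniformly among the integers written with $K$ binary digits, leading zeros allowed. For $t\le K$, let $u_t$ consist of the first $t-1$ digits of $u^\star$, then a one, then zeros. For $t>K$, let $u_t=2^K$. Set $\tau_t=-M(u_t)$, so the stock falls with probability between $e^{-M(u_t)}/2$ and $e^{-M(u_t)}$.

Call round $t$ *safe* if $u_t>u^\star$, and let $z$ be the number of safe rounds. A rival holding the stock exactly in the safe rounds misses $z$ with probability at most $Te^{-3TM(u^\star)}$. Let $\Omega$ be the event that the stock rises exactly in the safe rounds. Then
$$\Pr(\Omega)\ge2^{-T}e^{-TM(u^\star)}\ge2Te^{-3TM(u^\star)}.$$
A learner with regret at most $k$ on all these paths must therefore have $\Pr(Y\ge z-k\mid\Omega)\ge1/2$. So $\mathrm E[e^{Y-z}\mid\Omega]\ge e^{-k}/2$ for every $u^\star$.

Now average over $u^\star$. On $\Omega$, the return in round $t\le K$ is determined by the $t$-th digit of $u^\star$, while the learner has seen only the earlier digits. Whatever it holds, its growth relative to the better asset has mean $(1+e^{-1})/2<e^{-1/3}$. In later rounds this ratio is at most 1. Hence $e^{-k}/2\le e^{-K/3}$. □

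**Comments on Theorem 4.** We can now verify the table of Section 1.

For its first line, suppose the path is known. For each integer $j$, backward induction gives a strategy maximizing the expectation of the continuous utility $\min\{1,(Y-j+1)_+\}$. This strategy reaches $j-1$ at least as often as any rival reaches $j$. Only $O(T)$ values of $j$ matter, so an equal split among these strategies has regret $\ln T+O(1)$. This matches (i).

The second line is Theorem 2 with (ii). The third is Theorem 2 and the trivial bound $bT$, together with (ii), (iii) and (v). The fourth is Theorem 3 with (iv). The lower bounds extend to all $d\ge2$ by duplicating an asset.

Part (v) also explains the role of the model. If the laws are unrestricted, regret is linear in $T$ even with exact forecasts. A common family of radius $R$ removes this obstacle, and the regret depends on $R$ only through $\ln\ln R$.

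## 5. Conclusion

In a drifting exponential family of fixed radius, with independent and bounded log-returns, a long-only manager who knows the next round's law can please every investor. The price is a factor $T^2$ in capital, up to logarithms, whatever the number of assets. One factor $T$ pays for the investors' disagreement, and would be due even if all future laws were known. The other pays for not knowing them.

Two questions remain open. The proof of Theorem 4(ii) uses targets far in the upper tail, so the best exponent for risk-averse investors alone may be smaller than 2. Our analysis also does not cover parameters that react to past returns, where optimal investors hedge against changes in the market.
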